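\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp bounds on the clustering aspect of nonnegative matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mirzal and Furukawa argued that the standard nonnegative matrix factorization (NMF) yields approximately orthogonal cluster indicators. We prove a quantitative form of this statement, with matching lower bounds. Suppose that the data have $K$ co-clusters, relative spectral noise $\gamma\le 1/2$ inside the clusters, and small relative coupling $\varphi$ between them. Then every minimizer misses $O(K\gamma^2\varphi^2)$ clusters, and its factors are orthogonal up to $O(\varphi(1+\gamma\sqrt K))$ whenever this quantity is small. Both orders are optimal. Under orthogonality constraints the worst-case number of missed clusters has order $K\varphi^2$, even for $\gamma=0$. Thus the standard NMF tolerates spectral noise of order exactly $K^{-1/4}$, against $K^{-1/2}$ for the orthogonal NMF.
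\end{abstract}

\section{Introduction}
Given a feature-by-item matrix $A\in\mathbb R_+^{M\times N}$, NMF \cite{Lee} looks for an approximation
\begin{equation}
A\approx BC=\sum_{k=1}^K b_kc_k^T,\qquad B\in\mathbb R_+^{M\times K},\quad C\in\mathbb R_+^{K\times N},
\end{equation}
where $b_k$ is the $k$-th column of $B$ and $c_k^T$ is the $k$-th row of $C$. In clustering, each term is meant to describe one group of features together with one group of items.

Orthogonal nonnegative vectors have disjoint supports, so an orthogonality constraint turns NMF into a partitioning problem of $K$-means type \cite{Ding,Pompili}. Experiments show that the standard NMF, which has no such constraint, also clusters well \cite{Xu,Kim}. To explain this, Mirzal and Furukawa \cite[Theorem 4]{MF} stated that its minimizers are approximately orthogonal indicator matrices for the features and the items. Their statement has no error bound and no hypothesis on $A$, and some hypothesis is needed. If $A$ is the all-ones matrix and $K\ge2$, every minimizer has $BC=A$, so one factor has rank less than $K$ by Sylvester's inequality.

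This paper determines how accurate the statement is for data that have clusters. We measure a co-clustering by two numbers, both relative to the strength of the weakest cluster. The first, $\gamma$, bounds the second singular values of the diagonal blocks. The second, $\varphi$, bounds the spectral norm of everything outside these blocks. For $\gamma$ bounded away from $1$ and small $\varphi$, the worst-case results are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & orthogonal NMF & standard NMF\\
\hline
number of missed clusters (when large) & $\Theta(K\varphi^2)$ & $\Theta(K\gamma^2\varphi^2)$\\
largest $\gamma=\varphi$ for which none is missed & $\Theta(K^{-1/2})$ & $\Theta(K^{-1/4})$\\
distance from orthogonality (when small) & $0$ & $\Theta(\varphi(1+\gamma\sqrt K))$\\
\hline
\end{tabular}
\end{center}
The main results are Theorems \ref{main} and \ref{sharp}. They assume no random model, no uniqueness of the factorization, and no balance between the sizes or the strengths of the clusters.

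\section{Clustering aspect of NMF}
We study the objective
\begin{equation}\label{nmf}
\min_{B,C}\ \|A-BC\|_F^2\quad\text{s.t.}\quad B\ge0,\ C\ge0 .
\end{equation}
As in \cite{MF} there are four settings: orthogonality is imposed on the columns of $B$, on the rows of $C$, on both, or on neither. We leave the lengths of these vectors free, so orthogonality means that $B^TB$ or $CC^T$ is diagonal. A minimizer always means a global one. Minimizers exist by compactness, because $0\le b_kc_k^T\le BC$ and we may take $\|b_k\|=\|c_k\|$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $\sigma_i(\cdot)$ for the $i$-th largest singular value. Inequalities, minima and absolute values of arrays are entrywise. We use the following standard facts \cite{HJ}:
\begin{itemize}
\item $\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y)$ (Weyl);
\item $\ip XY\le\sum_i\sigma_i(X)\sigma_i(Y)$ (von Neumann);
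\item $\sum_{i\le r}\|Xx_i\|^2\le\sum_{i\le r}\sigma_i(X)^2$ for orthonormal $x_1,\dots,x_r$ (Ky Fan);
\item $\|X\|\le\|Y\|$ if $0\le X\le Y$.
\end{itemize}

\subsection{Clustered matrices}
Fix partitions $I_1,\dots,I_K$ of the features and $J_1,\dots,J_K$ of the items. For a matrix $X$, let $X^{(k)}$ agree with $X$ on $I_k\times J_k$ and vanish elsewhere. Assume that all $A^{(k)}$ are nonzero. By the Perron--Frobenius theorem, $A^{(k)}$ has a best rank-one approximation $P_k=\alpha_ku_kv_k^T$ with nonnegative unit vectors $u_k,v_k$. Write
\begin{equation}
A=P+G+F,\qquad P=\sum_kP_k,\qquad G=\sum_k(A^{(k)}-P_k).
\end{equation}
Then $F\ge0$ is the part of $A$ outside the diagonal blocks, $G$ is block diagonal, and $Gv_k=0$ and $G^Tu_k=0$ for all $k$. Scale $A$ so that $\min_k\alpha_k=1$. For $0\le\gamma<1$ and $\varphi>0$, we call $A$ \emph{$(\gamma,\varphi)$-clustered} if
\[
\|G\|\le\gamma\quad\text{and}\quad\|F\|\le\varphi ,
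\]
and we put $g=1-\gamma$. The restriction $\gamma<1$ is necessary. For the identity matrix of order $K+1\ge3$, with one cluster of size two, a minimizer can omit any of the other clusters.

The matrices $U=[u_1,\dots,u_K]$ and $V=[v_1,\dots,v_K]$ have orthonormal columns, and they are the weighted cluster indicators. If each block has constant row sums and constant column sums, their columns are the usual normalized indicator vectors.

For a factorization $X=BC$ we call $X_k=b_kc_k^T$ its \emph{terms}, and we put
\[
\eps_k=\|X_k-P_k\|_F .
\]
Let $\hat b_k=b_k/\|b_k\|$ and $\hat c_k=c_k/\|c_k\|$, with $\hat b_k=0$ and $\hat c_k=0$ if $X_k=0$. Let $\hat B$ and $\hat C$ have these vectors as columns. If $X_k\ne0$, multiplying $X_k-P_k$ on the left by $I-\hat b_k\hat b_k^T$ gives $\alpha_k\sin\angle(\hat b_k,u_k)\le\eps_k$. The same holds on the right. Hence in all cases
\begin{equation}\label{angle}
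\|\hat b_k-u_k\|,\ \|\hat c_k-v_k\|\le\sqrt2\min(1,\eps_k).
\end{equation}
Term $l$ \emph{detects} feature cluster $k$ if $\ip{\hat b_l}{u_k}>1/\sqrt2$. A term detects at most one feature cluster. A feature cluster is \emph{missed} if no term detects it, and this forces $\eps_k\ge1/\sqrt2$. We use the same words for item clusters.

Two lemmas serve all four settings. In both, $T$ is a set of $f$ clusters, $P_T=\sum_{j\in T}P_j$, and $Y=\sum_{l\in T}Y_l$ is a sum of $f$ nonnegative matrices of rank at most one. Further, $L\ge0$ is an arbitrary matrix, and
\begin{equation}\label{eta}
Z=Y+L-P_T,\qquad \eta=\|Z\|_F^2+2\|L\|_*,\qquad \Omega=\bigcup_{j\in T}I_j\times J_j .
\end{equation}

\begin{lemma}\label{match}
The matrices $Y_l$ can be reordered so that $\sum_{j\in T}\min(1,\|Y_j-P_j\|_F^2)\le30\eta$.
\end{lemma}
\begin{IEEEproof}
Let $o_l$ be the squared Frobenius norm of $Y_l$ outside $\Omega$, and let $r_j=\|Z^{(j)}\|_F$. Outside $\Omega$ we have $Z=Y+L$, a sum of nonnegative matrices. Therefore
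\[
\sum_lo_l+\sum_jr_j^2+2\|L\|_*\le\eta .
\]
Put $n_l=\|Y_l\|_F$ and $n_{lj}=\|Y_l^{(j)}\|_F$. Since $Y_l$ has rank at most one, Cauchy--Schwarz gives $\sum_jn_{lj}\le n_l$. Applying the same inequality to the terms of a singular value decomposition gives $\sum_j\|L^{(j)}\|_F\le\|L\|_*$.

If $n_l\ge1/2$, assign $Y_l$ to a block $j(l)\in T$ that maximizes $n_{lj}$, and call the maximum $m_l$. Then $n_l^2-o_l=\sum_jn_{lj}^2\le m_ln_l$, that is, $n_l(n_l-m_l)\le o_l$. It follows that
\begin{equation}\label{home}
\sum_{j\ne j(l)}n_{lj}\le n_l-m_l\le2o_l,\qquad \|Y_l-Y_l^{(j(l))}\|_F^2=n_l^2-m_l^2\le2o_l .
\end{equation}
Suppose that $f_0$ blocks receive no matrix. Then at most $f_0$ matrices are unassigned, and at most $f_0$ blocks receive two or more. Let $z_j$ be $\|L^{(j)}\|_F$ plus the sum of $n_{lj}$ over all $l$ not assigned to $j$. By \eqref{home},
\[
\sum_jz_j\le\|L\|_*+2\sum_lo_l+f_0/2 .
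\]
A block that receives nothing has $1\le\alpha_j\le r_j+z_j\le\frac14+r_j^2+z_j$. Summing over these blocks gives $f_0/4\le2\eta$.

If block $j$ receives only $Y_l$, then $\|Y_l-P_j\|_F^2\le2o_l+(r_j+z_j)^2$, so
\[
\min(1,\|Y_l-P_j\|_F^2)\le2o_l+2r_j^2+2z_j .
\]
These pairs contribute at most $6\eta+f_0$ in total. Pair the remaining blocks and matrices arbitrarily, at a cost of at most $2f_0$. The sum is at most $6\eta+3f_0\le30\eta$.
\end{IEEEproof}

\begin{lemma}\label{gap}
We have $\|Z\|_*\le\sqrt{2f}\,\|Z\|_F+\|L\|_*$. If a matrix $G'$ satisfies $G'v_j=0$ and $G'^Tu_j=0$ for all $j\in T$, then $2\ip{G'}Z\le\|G'\|\,\eta$.
\end{lemma}
\begin{IEEEproof}
Weyl's inequality gives $\sigma_{2f+i}(Z)\le\sigma_i(L)$, which proves the first claim. For the second, assume $\|G'\|=1$. The $f$ largest singular values of $P_T+G'$ are the $\alpha_j$ with $j\in T$, and the others are at most $1$. Also $\sigma_{f+i}(Y+L)\le\sigma_i(L)$. By von Neumann's inequality,
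\[
2\ip{P_T+G'}{Y+L}\le\|P_T\|_F^2+\|Y+L\|_F^2+2\|L\|_* .
\]
Rearrange, using $\ip{G'}{P_T}=0$.
\end{IEEEproof}

\subsection{Orthogonality constraints on $B$, on $C$, or on both}
The matrix $P$ is feasible in every setting. The usual comparison with this planted solution gives a first bound.

\begin{theorem}\label{basic}
Let $A$ be $(\gamma,\varphi)$-clustered. In each of the four settings, the terms of any minimizer can be ordered so that
\[
\sum_k\min(1,\eps_k^2)\le240K\varphi^2/g^2 .
\]
In particular, at most $480K\varphi^2/g^2$ feature clusters are missed, and likewise for item clusters.
\end{theorem}
\begin{IEEEproof}
Let $T$ contain all clusters, and take $Y=BC$ and $L=0$. From $\|A-Y\|_F\le\|A-P\|_F$ and Lemma \ref{gap},
\[
\|Z\|_F^2\le2\ip{G+F}Z\le\gamma\|Z\|_F^2+2\varphi\sqrt{2K}\,\|Z\|_F .
\]
Thus $\eta\le8K\varphi^2/g^2$, and Lemma \ref{match} applies.
\end{IEEEproof}

This bound controls the average labelling error. Label feature $i$ by a largest entry in row $i$ of $\hat B$, and give $i\in I_k$ the weight $u_k(i)^2/K$. A wrong label contributes at least $u_k(i)^2/2$ to $\|\hat B-U\|_F^2$. So by \eqref{angle} the wrong labels have total weight at most $960\varphi^2/g^2$. However, the bound allows whole clusters to be missed once $K\varphi^2$ is large. Under orthogonality constraints this does happen.

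\begin{theorem}\label{orth}
For every $K$ and $0<\varphi\le1/4$ there is a symmetric $(0,\varphi)$-clustered matrix with the following property. If orthogonality is imposed on $C$, or on both factors, every minimizer misses at least $\frac12\lfloor K\varphi^2/25\rfloor$ item clusters. The same holds for $B$ and feature clusters.
\end{theorem}
\begin{IEEEproof}
Let $r=\lfloor K\varphi^2/25\rfloor$, which we may assume positive, and let $m=K-r$. Take coordinate vectors $a_1,\dots,a_m,p_1,\dots,p_m$. Divide the $p_k$ into $r$ groups, each of size at least $\lfloor m/r\rfloor\ge24/\varphi^2$. Let $w_1,\dots,w_r$ be the normalized indicators of the groups, and set
\[
A=E+\sum_{i=1}^rw_iw_i^T,\qquad E=\sum_{k=1}^m\big(a_ka_k^T+\varphi(a_kp_k^T+p_ka_k^T)\big).
\]
With the $m$ singletons $\{a_k\}$ and the $r$ groups as clusters, $A$ is $(0,\varphi)$-clustered. The matrix $E$ is a direct sum of $m$ blocks of order two. Their top eigenvalue $\lambda$ satisfies $\lambda^2=\lambda+\varphi^2$ and $\varphi^2/2\le\lambda-1\le\varphi^2$. The best rank-one approximations of these blocks form a factorization that is orthogonal on both sides. Since $A\ge E$, its objective value is at most $\|A\|_F^2-m\lambda^2$.

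Now take a minimizer in which $C$ has orthogonal rows. Its objective value is at least $\|A\|_F^2-\sum_l\|A\hat c_l\|^2$. As $\|Ew_i\|=\varphi$, we have $\|A^2-E^2\|_*\le r(1+2\varphi)$. Hence
\begin{equation}\label{orth1}
m\lambda^2\le\sum_l\|E\hat c_l\|^2+r(1+2\varphi).
\end{equation}
Suppose that $r'$ groups are detected. A vector $\hat c_l$ that detects a group is positive on more than half of it. So the other vectors, of which there are $K-r'\ge m$, all vanish on a set of at least $12r'/\varphi^2$ coordinates $p_k$. Deleting column $p_k$ lowers the top squared singular value of its block from $\lambda^2$ to $1+\varphi^2$, a drop of at least $\varphi^2/2$. Apply Ky Fan's inequality to these $K-r'$ vectors, and the bound $\|E\|=\lambda$ to the $r'$ detecting vectors. This gives $\sum_l\|E\hat c_l\|^2\le K\lambda^2-6r'$. By \eqref{orth1},
\[
6r'\le r(\lambda^2+1+2\varphi)\le3r .
\]
The claim for $B$ follows by transposition.
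\end{IEEEproof}

\subsection{No orthogonality constraint}
For the standard NMF, the dependence on $K$ acquires a factor $\gamma^2$. The result also covers approximate minimizers.

\begin{theorem}\label{main}
Let $A$ be $(\gamma,\varphi)$-clustered with $\varphi\le10^{-6}g^2$. Let $B,C\ge0$ have objective value at most $\Delta$ above the minimum in \eqref{nmf}. Put
\[
\delta=\frac{200\varphi}g,\qquad \rho=\frac{K\gamma^2\delta^2}{g^2}+\frac\Delta g,\qquad \omega=9\delta+60\sqrt\rho .
\]
Then the terms can be ordered so that
\begin{equation}\label{mainsum}
\sum_{k:\ \eps_k>\delta}\min(1,\eps_k^2)\le1000\rho .
\end{equation}
In particular, at most $2000\rho$ feature clusters are missed, and likewise for item clusters. If $\rho\le10^{-4}$, then no cluster is missed and
\begin{equation}\label{mainop}
\|\hat B-U\|,\ \|\hat C-V\|\le\omega,\qquad
\|\hat B^T\hat B-I\|,\ \|\hat C^T\hat C-I\|\le2\omega+\omega^2 .
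\end{equation}
\end{theorem}
\begin{IEEEproof}
We compare $X=BC$ with a factorization built from $X$ itself. Terms that are close to a cluster are kept, but their entries outside that cluster are truncated. All other terms are replaced by planted ones. Note that $\delta\le g/5000$.

\emph{Step 1: the competitor.}
Let $S$ be the set of $k$ such that some term lies within Frobenius distance $\delta$ of $P_k$, and let $T$ be the complement of $S$. Distinct $P_k$ are at least $\sqrt2$ apart, so we can order the terms with $\eps_k\le\delta$ for $k\in S$. Put $Y=\sum_{l\in T}X_l$. In Steps 1--4, sums over $k$ run over $S$.

For $k\in S$ let $s_k=\|X_k^{(k)}\|_F\ge1-\delta$, and write
\[
X_k=s_k(\tilde b_k+b_k^\circ)(\tilde c_k+c_k^\circ)^T .
\]
Here $\tilde b_k,\tilde c_k$ are nonnegative unit vectors supported in $I_k,J_k$, and $b_k^\circ,c_k^\circ$ are nonnegative vectors supported outside $I_k,J_k$. Since $s_kb_k^\circ\tilde c_k^T$ and $s_k\tilde b_k(c_k^\circ)^T$ are blocks of $X_k-P_k$,
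\begin{equation}\label{leak}
\|b_k^\circ\|,\ \|c_k^\circ\|\le\delta/(1-\delta).
\end{equation}
Let $\tilde B,\tilde C$ have the orthonormal columns $\tilde b_k,\tilde c_k$. Put
\[
D=\sum_k(P_k-X_k^{(k)}),\qquad Q=F+|D| .
\]
The matrix $D$ is block diagonal, with blocks of Frobenius norm at most $\delta$. So $\|D\|\le\delta$, $Q\ge0$ and $\|Q\|\le2\delta$. The equations
\begin{equation}\label{major}
\bar B=Q(\tilde C+2\bar C),\qquad \bar C=Q^T(\tilde B+2\bar B)
\end{equation}
describe a fixed point of a contraction of ratio at most $4\delta$ that preserves nonnegativity. Hence they have a nonnegative solution, and $\|\bar B\|,\|\bar C\|\le2\delta/(1-4\delta)\le5\delta/2$. Using its columns $\bar b_k,\bar c_k$, define the nonnegative vectors
\begin{align*}
x_k&=\min(b_k^\circ,\bar b_k/s_k),& d_k&=b_k^\circ-x_k,& b_k'&=\tilde b_k+x_k,\\
y_k&=\min(c_k^\circ,\bar c_k/s_k),& e_k&=c_k^\circ-y_k,& c_k'&=\tilde c_k+y_k .
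\end{align*}
The matrices $[x_k]$ and $[y_k]$ with these columns are dominated by $2\bar B$ and $2\bar C$, so their spectral norms are at most $5\delta$.

The competitor is $X'+P_T$, where $X'=\sum_ks_kb_k'c_k'^T$. It has $K$ nonnegative terms. Its residual is
\begin{equation}\label{resid}
R=A-X'-P_T=G+F+D-W-W',
\end{equation}
where
\[
W=\sum_ks_kx_ky_k^T,\qquad W'=\sum_ks_k(x_k\tilde c_k^T+\tilde b_ky_k^T).
\]
Put
\[
H=\sum_ks_k(d_kc_k'^T+b_k'e_k^T),\qquad L=\sum_ks_kd_ke_k^T,
\]
and define $Z,\eta,\Omega$ by \eqref{eta}. Then $A-X=R-H-Z$. The inequality $\|A-X\|_F^2\le\|R\|_F^2+\Delta$ becomes
\begin{equation}\label{opt}
\|H+Z\|_F^2\le2\ip RH+2\ip RZ+\Delta .
\end{equation}
We estimate its three terms through
\[
\mu^2=\sum_ks_k^2(\|d_k\|^2+\|e_k\|^2),\qquad \mathcal E=\mu^2+\|Z\|_F^2 .
\]
Since $2\|L\|_*\le\sum_ks_k(\|d_k\|^2+\|e_k\|^2)$, we have $\eta\le\mathcal E/(1-\delta)$. Order the terms indexed by $T$ as in Lemma \ref{match}. Every $j\in T$ has $\eps_j>\delta$, so
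\begin{equation}\label{count}
|T|\delta^2\le\sum_{j\in T}\min(1,\eps_j^2)\le30\eta .
\end{equation}

\emph{Step 2: the left side of \eqref{opt}.}
Split $H=H_0+H_1$, where
\[
H_0=\sum_ks_k(d_k\tilde c_k^T+\tilde b_ke_k^T),\qquad H_1=\sum_ks_k(d_ky_k^T+x_ke_k^T).
\]
All summands are nonnegative, so $\|H\|_F^2\ge\|H_0\|_F^2\ge\mu^2$. The matrix $H_0$ vanishes on $\Omega$, and $Z\ge0$ outside $\Omega$, so $\ip{H_0}Z\ge0$. The spectral bounds on $[x_k]$ and $[y_k]$ give $\|H_1\|_F\le5\sqrt2\,\delta\mu\le8\delta\mu$. Therefore
\begin{equation}\label{step2}
\|H+Z\|_F^2\ge\mathcal E-16\delta\mu\|Z\|_F\ge(1-8\delta)\mathcal E .
\end{equation}

\emph{Step 3: the term $\ip RH$.}
By \eqref{resid}, $R\le G+Q-s_kx_kc_k'^T$ for every $k\in S$. By \eqref{major}, $Qc_k'\le Q(\tilde c_k+2\bar c_k)=\bar b_k$. Suppose that $d_k(i)>0$. Then $s_kx_k(i)=\bar b_k(i)$. Also $i\notin I_k$, so $(G\tilde c_k)(i)=0$. As $\|c_k'\|\ge1$, we obtain
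\[
(Rc_k')(i)\le(Gy_k)(i)+\bar b_k(i)-\bar b_k(i)\|c_k'\|^2\le(Gy_k)(i).
\]
Thus the truncation cancels $F$ and $D$, and only $G$ remains. By \eqref{leak}, $d_k^TRc_k'\le\gamma\delta\|d_k\|/(1-\delta)$. In the same way, $b_k'^TRe_k\le\gamma\delta\|e_k\|/(1-\delta)$. Summing and using Cauchy--Schwarz,
\begin{equation}\label{step3}
\ip RH\le\frac{\gamma\delta}{1-\delta}\sqrt{2K}\,\mu\le2\gamma\delta\sqrt{K\mathcal E}.
\end{equation}

\emph{Step 4: the term $\ip RZ$.}
The matrix $W'$ is nonnegative and vanishes on $\Omega$, so $\ip{W'}Z\ge0$. Lemma \ref{gap} applies to $G'=G+D$ and gives $2\ip{G+D}Z\le(\gamma+\delta)\eta$. Next, $0\le W\le2\bar B\bar C^T$, so $\|F-W\|\le\varphi+13\delta^2$. By Lemma \ref{gap} and \eqref{count},
\[
2\|Z\|_*\le2\sqrt{60}\,\eta/\delta+\eta\le16\eta/\delta .
\]
Hence $2\ip{F-W}Z\le16(\varphi/\delta+13\delta)\eta\le g\eta/8$. Altogether,
\begin{equation}\label{step4}
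2\ip RZ\le(1-7g/8+\delta)\eta\le(1-7g/8+3\delta)\mathcal E .
\end{equation}

\emph{Step 5: conclusion.}
Insert \eqref{step2}, \eqref{step3} and \eqref{step4} into \eqref{opt}. Since $11\delta\le g/8$,
\[
\tfrac34g\,\mathcal E\le4\gamma\delta\sqrt{K\mathcal E}+\Delta\le\tfrac14g\,\mathcal E+16K\gamma^2\delta^2/g+\Delta .
\]
So $\mathcal E\le32\rho$ and $\eta\le33\rho$, and \eqref{count} gives \eqref{mainsum}. Each missed cluster contributes at least $1/2$ to that sum.

Now let $\rho\le10^{-4}$. By \eqref{angle} and \eqref{mainsum}, the columns of $\hat B-U$ indexed by $T$ have total Frobenius norm at most $45\sqrt\rho$. For $k\in S$, the vectors $\tilde b_k-u_k$ have disjoint supports. Their norms are at most $\sqrt2\delta$, by \eqref{angle} applied to $X_k^{(k)}$. Hence
\[
\big\|[\tilde b_k+x_k+d_k-u_k]_{k\in S}\big\|\le\sqrt2\delta+5\delta+2\mu\le7\delta+12\sqrt\rho .
\]
By \eqref{leak}, the vectors $\tilde b_k+x_k+d_k$ have norms in $[1,1+2\delta]$, so normalizing them adds at most $2\delta$ to this bound. Thus $\|\hat B-U\|\le\omega$, and the bound on $\hat B^T\hat B$ follows from $U^TU=I$. The argument for $\hat C$ is the same.
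\end{IEEEproof}

For $\gamma=0$ and $\Delta=0$ the theorem gives $\eps_k\le200\varphi$ for every $k$, whatever the value of $K$. So for $\varphi\le10^{-6}$ the standard NMF finds every cluster of the matrices in Theorem \ref{orth}.

\subsection{Sharpness for the standard NMF}
The leading singular subspaces of $A$ obey perturbation bounds that do not involve $K$ \cite{Wedin}. One might expect the same of NMF. The next theorem shows that the dependence on $K$ in Theorem \ref{main} is correct.

\begin{theorem}\label{sharp}
There are absolute constants $c_0,C_0>0$ such that the following hold for $K\ge2$, $0<\gamma\le1/2$ and $0<\varphi\le1/4$.
\begin{enumerate}
\item[(a)] If $K\gamma^2\varphi^2\ge C_0$, there is a $(\gamma,\varphi)$-clustered matrix for which every minimizer of \eqref{nmf} misses at least $c_0K\gamma^2\varphi^2$ feature clusters, and likewise for item clusters.
\item[(b)] If $K\gamma^2\varphi^2\le c_0$ and $\varphi\le c_0$, there are a $(\gamma,\varphi)$-clustered matrix and a minimizer of \eqref{nmf} with $\|\hat B^T\hat B-I\|\ge c_0\varphi(1+\gamma\sqrt K)$.
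\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $t=\gamma\varphi$. The examples have many singleton clusters and one strong cluster. The term of each singleton gains about $t^2$ by putting a component of length about $t$ on the strong cluster. Nonnegativity forces these components to overlap. When there are many of them, it pays to give up a singleton and use its term to correct the overlap.

\emph{Step 1: a signed matrix.}
Let the index set $\Gamma$ consist of $a_1,\dots,a_m$, of $p_1,\dots,p_m$, and of the cube $\{-1,1\}^m$. We identify $a_k$ and $p_k$ with their coordinate vectors. Define orthonormal vectors $w,h_1,\dots,h_m$ supported on the cube by $w(\xi)=2^{-m/2}$ and $h_k(\xi)=2^{-m/2}\xi_k$. Set
\[
E=\sum_{k=1}^m\big(a_ka_k^T+\varphi(a_kp_k^T+p_ka_k^T)+\gamma(p_kh_k^T+h_kp_k^T)\big),\qquad
E_*=\begin{pmatrix}1&\varphi&0\\ \varphi&0&\gamma/\sqrt2\\0&\gamma/\sqrt2&0\end{pmatrix}.
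\]
Note that $Ew=0$. Let $\lambda$ be the top eigenvalue of $E_*$, let $q\ge0$ be its unit eigenvector, and put $\Lambda=\|E\|_F^2-m\lambda^2$.

The matrix $E_*$ is within spectral distance $1/2$ of $\operatorname{diag}(1,0,0)$. So $1\le\lambda\le3/2$, and the other eigenvalues have modulus at most $1/2$. The eigenvector equations read
\[
q_2=\frac{\varphi q_1}{\lambda-\gamma^2/(2\lambda)},\qquad q_3=\frac{\gamma q_2}{\sqrt2\lambda}.
\]
They give $q_3\le q_2\le2q_1/7$, hence $q_1\ge0.9$, and then
\begin{equation}\label{q}
q_2\ge\varphi/2,\qquad t/4\le q_3\le7t/8 .
\end{equation}
The vectors $f_k=\sqrt\lambda\,\big(q_1a_k+q_2p_k+q_3(h_k+w)/\sqrt2\big)$ are nonnegative. With $\zeta=\ip{f_k}w\le t$, they satisfy $\|f_k\|^2=\lambda$, $f_k^TEf_k=\lambda^2$, and $\ip{f_k}{f_l}=\zeta^2$ for $k\ne l$. Hence for $j\le m$,
\begin{equation}\label{upper}
\Big\|E-\sum_{k\le j}f_kf_k^T\Big\|_F^2=\Lambda+(m-j)\lambda^2+j(j-1)\zeta^4 .
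\end{equation}

\emph{Step 2: a lower bound for $E$.}
Let $Y_1,\dots,Y_m$ be nonnegative matrices of rank at most one on $\Gamma\times\Gamma$, and let $\kappa=1/(2\cdot56^2)$. We claim that for some $n$, there are $n$ indices $k$ with $\|Y_k^Tw\|\ge t/112$, and
\begin{equation}\label{lower}
\Big\|E-\sum_kY_k\Big\|_F^2\ge\Lambda+\frac{(m-n)t^2}{512}+\max(0,\kappa^2n^2-4n)\,t^4 .
\end{equation}

Let $\Phi$ have rows $h_k^T$. A unit vector $h$ in the span of the $h_k$ is an odd function on the cube, so its positive part has norm $1/\sqrt2$. Expanding the fourth power gives $\sum_\xi h(\xi)^4\le3\cdot2^{-m}$. For $x\ge0$ supported on the cube, Cauchy--Schwarz gives $\ip xh^2\le\|x\|_1\|x\|(\sum_\xi h(\xi)^4)^{1/2}$. Maximizing over $h$, we obtain
\begin{equation}\label{khin}
\|\Phi x\|\le\|x\|/\sqrt2,\qquad \|\Phi x\|^2\le\sqrt3\,\ip xw\,\|x\| .
\end{equation}

Write one of the $Y_k$ as $s\,bc^T$, with $s\ge0$ and nonnegative unit vectors $b,c$. Let $x,y$ be the parts of $b,c$ on the cube. Let $\beta\in\mathbb R^3$ list the norms of $b$ on the $a$-coordinates, the $p$-coordinates and the cube, and define $\chi$ from $c$ in the same way. If $\theta_1,\theta_2$ are the angles of $\beta,\chi$ with $q$, then
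\[
\beta^TE_*\chi\le\lambda\cos\theta_1\cos\theta_2+\tfrac12\sin\theta_1\sin\theta_2\le\lambda-\tfrac14(\sin^2\theta_1+\sin^2\theta_2).
\]
Applying Cauchy--Schwarz to each part of $b^TEc$ therefore gives
\begin{equation}\label{deficit}
\lambda-b^TEc\ge\frac{\|\beta-q\|^2+\|\chi-q\|^2}8
+\gamma\chi_2\Big(\frac{\|x\|}{\sqrt2}-\|\Phi x\|\Big)+\gamma\beta_2\Big(\frac{\|y\|}{\sqrt2}-\|\Phi y\|\Big),
\end{equation}
where all summands on the right are nonnegative. Put $\ell_k=(\lambda-s)^2+2s(\lambda-b^TEc)\ge0$. Expanding the square shows that
\begin{equation}\label{expand}
\Big\|E-\sum_kY_k\Big\|_F^2=\Lambda+\sum_k\ell_k+\sum_{k\ne l}\ip{Y_k}{Y_l}.
\end{equation}

Let $n$ count the indices with $\ell_k\le t^2/512$. For such an index, $1/2\le s\le2$ and $\lambda-b^TEc\le t^2/512$. By \eqref{deficit}, $\beta$ and $\chi$ are within $t/8$ of $q$. By \eqref{q}, $t/8\le\|x\|\le t$ and $\chi_2\ge\varphi/4$. A second use of \eqref{deficit} gives
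\[
\|\Phi x\|\ge\|x\|/\sqrt2-t/128\ge\|x\|/2 .
\]
By \eqref{khin}, $\ip xw\ge\|x\|/7\ge t/56$, and so $\|Y_k^Tw\|\ge t/112$. The same bounds hold for $y$. Thus $Z_k=s\,xy^T$ satisfies $0\le Z_k\le Y_k$, $w^TZ_kw\ge\kappa t^2$ and $\|Z_k\|_F\le2t^2$. Summing over these $n$ indices,
\[
\sum_{k\ne l}\ip{Z_k}{Z_l}=\Big\|\sum_kZ_k\Big\|_F^2-\sum_k\|Z_k\|_F^2\ge(\kappa^2n^2-4n)t^4 .
\]
With \eqref{expand}, this proves the claim.

\emph{Step 3: one missed cluster.}
Add an index $o$. Let $z$ be the $0$--$1$ indicator of the $p_k$ and the cube, and for large $\nu$ put
\[
A=E+\Psi,\qquad \Psi=(z+\nu o)(z+\nu o)^T .
\]
Then $A\ge0$. Take the $m$ singletons $\{a_k\}$ as clusters, and let all remaining indices form one more cluster. The block of this last cluster is the rank-one matrix $\Psi$ plus a matrix of norm $\gamma$. By Weyl's inequality, $A$ is $(\gamma,\varphi)$-clustered. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\nu\to\infty$ with $m,\gamma,\varphi$ fixed, uniformly over minimizers.

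Let $mt^2\ge C_1$, where $C_1$ is a large absolute constant. We show that for large $\nu$, every minimizer $X$ with $m+1$ terms misses a feature cluster. Suppose not, and let $X_k$ detect $\{a_k\}$ for $1\le k\le m$. Comparison with $\Psi$ gives $\|X-\Psi\|_F\le2\|E\|_F$. Row $a_k$ of $\Psi$ is zero, $0\le X_k\le X$, and $\hat b_k(a_k)>1/\sqrt2$. Hence $X_k=O(1)$, and the remaining term is $X_0=\Psi+O(1)$. As $X_0$ has rank one, for $i,j\in\Gamma$ we have
\[
X_0(i,j)=\frac{X_0(i,o)X_0(o,j)}{X_0(o,o)}=z(i)z(j)+O(1/\nu).
\]
So $\|A-X\|_F^2\ge\|E-\sum_{k\ge1}Y_k\|_F^2-o(1)$, where $Y_k$ is the restriction of $X_k$ to $\Gamma\times\Gamma$. For large $C_1$, the second summand in \eqref{lower} is at least $3$ if $n\le m/2$, and the third is at least $3$ if $n>m/2$. Therefore
\[
\|A-X\|_F^2\ge\Lambda+3-o(1).
\]

On the other hand, $\Psi'=\Psi-(m-1)\zeta^2ww^T$ is nonnegative. Its rows indexed by the cube are all equal, and its other rows are multiples of $(z+\nu o)^T$. So it is a sum of two nonnegative terms, and $\Psi'+\sum_{k<m}f_kf_k^T$ is feasible. The residual of this matrix is $E-\sum_{k<m}f_kf_k^T$ with its component along $ww^T$ removed. By \eqref{upper}, its objective value is
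\[
\Lambda+\lambda^2+(m-1)(m-2)\zeta^4-(m-1)^2\zeta^4\le\Lambda+9/4 .
\]
For large $\nu$ this contradicts the optimality of $X$.

\emph{Step 4: proof of (a).}
Let $m_0=\lceil C_1/t^2\rceil$ and $r=\lfloor K/(m_0+1)\rfloor$. Let $A$ be a direct sum of $r$ matrices from Step 3, with parameters $m_i\ge m_0$ such that $\sum_{i=1}^r(m_i+1)=K$. Let $X$ be a minimizer.

Write $X_l^{[i]}$ for the restriction of $X_l$ to the $i$-th summand, and put $n_{li}=\|X_l^{[i]}\|_F$. By Cauchy--Schwarz, $n_l:=\sum_in_{li}\le\|X_l\|_F$. Independently for each $l$, replace $X_l$ by $(n_l/n_{li})X_l^{[i]}$ with probability $n_{li}/n_l$, or by zero if $n_l=0$. In expectation, this preserves $\ip A{X_l}$ and does not increase $\ip{X_k}{X_l}$ for $k\ne l$. So the expected objective value is at most
\[
\|A-X\|_F^2-\sum_l\big(\|X_l\|_F^2-n_l^2\big).
\]
It follows that every outcome of positive probability is a minimizer, and that $n_l=\|X_l\|_F$. By the equality case of Cauchy--Schwarz, $n_{li}>0$ whenever $\hat b_l$ is nonzero on summand $i$. We may therefore choose an outcome in which each term that detects a feature cluster is sent to the summand of that cluster. It still detects that cluster afterwards.

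In this outcome, let summand $i$ have $K_i$ terms and $\tau_i$ missed feature clusters, with zero terms allotted arbitrarily. Its terms form a minimizer for that summand. Clearly $K_i\ge m_i+1-\tau_i$. If $\tau_i=0$, then Step 3 excludes $K_i=m_i+1$. In all cases $K_i-(m_i+1)\ge1-2\tau_i$, and summing gives $\sum_i\tau_i\ge r/2$. So $X$ misses at least $r/2$ feature clusters. For large $C_0$, $r$ is at least a constant times $Kt^2$. Since $A$ is symmetric, the same holds for item clusters.

\emph{Step 5: proof of (b).}
For $A=\left(\begin{smallmatrix}1&\varphi\\ \varphi&1\end{smallmatrix}\right)\oplus I_{K-2}$, the minimizer $B=A$, $C=I$ has $\ip{\hat b_1}{\hat b_2}\ge\varphi$. It remains to find an example of order $t\sqrt K$.

Let $m=K-1$, add $o$ as a column index only, and put
\[
A=E+\Psi,\qquad \Psi=(z+\nu w)(z+\nu o)^T .
\]
As in Step 3, $A$ is $(\gamma,\varphi)$-clustered. Let $X$ be a minimizer. For small $c_0$, Theorem \ref{main} gives $\|\hat C\|\le2$, and the terms $X_1,\dots,X_m$ matched to the singletons have Frobenius norm at most $2$. As before, the remaining term is $X_0=\Psi+O(1)$.

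Let $\Pi=I-\hat b_0\hat b_0^T$. Column $o$ of the equation $\Pi X_0=0$ gives $\Pi(z+\nu w)=O(1/\nu)$. In particular $\hat b_0=w+o(1)$. Let $Y_k$ be the restriction of $X_k$ to $\Gamma\times\Gamma$, and let $Y=\sum_{k\ge1}Y_k$. Then
\[
\|A-X\|_F^2\ge\|\Pi(E-Y)\|_F^2-o(1)=\|E-Y\|_F^2-\|Y^Tw\|^2-o(1).
\]
Put $d^2=\sum_{k\ge1}\ip{\hat b_k}w^2$. We have $\|Y^Tw\|\le2\|\hat C\|d\le4d$. Also $\|Y_k^Tw\|\le2\ip{\hat b_k}w$, so the number $n$ of Step 2 satisfies $nt^2\le224^2d^2$. By \eqref{upper}, comparison with $\Psi+\sum_{k\le m}f_kf_k^T$ gives $\|A-X\|_F^2\le\Lambda+m^2t^4$. Combining these bounds with \eqref{lower},
\[
\frac{mt^2}{512}\le m^2t^4+114\,d^2+o(1).
\]
If $mt^2\le1/1024$, this gives $d\ge t\sqrt m/342-o(1)$. Finally, the column of $\hat B^T\hat B-I$ belonging to $X_0$ has norm $d+o(1)$. Taking $\nu$ large completes the proof.
\end{IEEEproof}

These theorems can be restated with a single noise level. Suppose that $A\ge0$ is within spectral distance $\epsilon$ of a nonnegative factorization that is orthogonal on both sides and has $K$-th singular value $1$. Choose partitions that contain the supports of its terms. The diagonal blocks of the error have norm at most $\epsilon$, so for small $\epsilon$ the rescaled matrix $A$ is $(O(\epsilon),O(\epsilon))$-clustered. Conversely, an $(\epsilon/2,\epsilon/2)$-clustered matrix is within $\epsilon$ of $P$. Hence, as $K$ grows, the largest $\epsilon$ that guarantees the detection of all clusters has order $K^{-1/4}$ for the standard NMF. It has order $K^{-1/2}$ in each of the three orthogonal settings.

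\section{Unipartite and directed graph cases}
For an undirected graph, $A$ is symmetric, $I_k=J_k$ and $u_k=v_k$. Theorem \ref{main} applies as it stands. It also holds for the symmetric NMF, which minimizes $\|A-BB^T\|_F^2$ over $B\ge0$. Indeed, in that case $Q$ is symmetric, $\tilde B=\tilde C$ and $\bar B=\bar C$. Hence $b_k'=c_k'$, and the competitor in the proof is again of the form $BB^T$.

For example, let each cluster induce a $d$-regular graph whose eigenvalues, apart from the top one, have modulus at most $\gamma d$. Let each vertex have at most $\varphi d$ neighbours outside its cluster. Then the adjacency matrix divided by $d$ is $(\gamma,\varphi)$-clustered. If $\gamma\le2/\sqrt d\le1/2$ and $\varphi$ is small, every cluster is detected for $K$ up to a constant times $d/\varphi^2$, whatever the cluster sizes. By \eqref{angle}, the level set $\{i:\hat b_k(i)>\frac12|I_k|^{-1/2}\}$ differs from $I_k$ in at most $8\eps_k^2|I_k|$ vertices.

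A directed graph needs no symmetrization. Theorem \ref{main} applies to its adjacency matrix, and $\hat B$ and $\hat C$ then describe the clusters as senders and as receivers.

\section{Related works}
The closest statement is that of Mirzal and Furukawa \cite{MF}, whose four settings we have followed. Their argument sets Lagrange multipliers to zero and balances competing objectives informally, and we do not rely on it. Ding, He and Simon \cite{Ding2} had earlier argued for near orthogonality in the symmetric case.

Paul and Chen \cite{Paul} proved that the symmetric NMF recovers the components of a disconnected graph, which corresponds to $F=0$. Their consistency results for block models concern a tri-factorization with an orthogonality constraint. Mao, Sarkar and Chakrabarti \cite{Mao} proved identifiability, and consistency of a dedicated algorithm, in a mixed membership model. Liu and Tan \cite{Liu} bounded the approximation error of NMF for data lying in separated cones.

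Uniqueness of exact NMF was studied by Donoho and Stodden \cite{Donoho} and by Laurberg et al.\ \cite{Laurberg}. The latter also showed that a unique factorization is stable under vanishing noise. Quantitative robustness is known for separable NMF algorithms \cite{Arora} and for minimum-volume NMF \cite{Barbarino}. The result of \cite{Barbarino} allows overlapping factors, and in the nearly separable case it tolerates columnwise noise of relative order $K^{-3/2}$. These works use other estimators and other norms, so their rates cannot be compared directly with ours. We know of no earlier sharp bound for the minimizers of \eqref{nmf} on clustered data, and of no earlier separation of this kind from the orthogonal NMF. For spectral clustering, Macgregor and Sun \cite{MS} bound the total misclassified volume of almost balanced clusters under a condition independent of $K$. We claim no advantage over spectral methods.

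Some of our tools are familiar. Lemma \ref{gap} is a variant of the Eckart--Young theorem, and the second inequality in \eqref{khin} is the classical fourth moment argument for Rademacher sums. Lemma \ref{match} is related in spirit to error bounds for nonnegative matrices with orthonormal columns \cite{Jiang}. A device similar to our large rank-one term $\Psi$ appears in Vandaele's hardness reduction for rank-two NMF \cite{Vandaele}.

\section{Conclusion}
On clustered data, every minimizer of the standard NMF is close to the feature and item indicators when $\varphi(1+\gamma\sqrt K)$ is small and $\gamma$ is bounded away from $1$. This quantity is also the worst-case order of the distance from orthogonality. For larger $K$ the worst-case number of missed clusters has order $K\gamma^2\varphi^2$, compared with $K\varphi^2$ under orthogonality constraints. The results concern global and near-global minimizers, and not arbitrary stationary points. We have not optimized the absolute constants or the dependence on $1-\gamma$.

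\end{document}
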